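# NEARLY LOSSLESS LINEAR-FRACTIONAL REPRESENTATIONS OF ROBUST SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite programs (SDPs) whose data are rational functions of $k$ real parameters ranging over a box. The standard sufficient condition for robust feasibility is an SDP built from a linear-fractional representation (LFR) of the data. El Ghaoui, Oustry, and Lebret asked whether this condition is independent of the representation. We show that it is not, even among LFRs of minimal order, and that the representation accounts for all of its conservatism. Every strictly robustly feasible point satisfies the unmodified condition for some LFR, which may depend on the point. For fixed $k$, the order of this LFR is polynomial in the matrix size, the degree, and the logarithm of the inverse feasibility margin. For a fixed, strictly feasible problem with an attained optimum, the best bound from LFRs of order $r$ converges to the robust optimal value exponentially in $r$. A two-parameter example shows that this rate is optimal. On the same example, LFRs without feedback converge at best polynomially.

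**Key words.** robust optimization, semidefinite programming, linear-fractional representation, scalings, Positivstellensatz

**AMS subject classifications.** 90C22, 90C17, 93B35, 14P10

**Notation.** The relations $\succeq$ and $\succ$ refer to the semidefinite order on real symmetric matrices. We write $\mathcal U=[-1,1]^k$. Constants implied by $O(\cdot)$ depend only on $k$. The *ratio* of a positive function on a compact set is its maximum divided by its minimum.

## 1. Introduction.

A robust semidefinite program with box uncertainty has the form

$$\text{minimize } c^Tx\quad\text{subject to}\quad \mathbf F(x,\delta)\succeq0\ \text{ for all }\delta\in\mathcal U, \tag{1}$$

where $\mathbf F$ is affine in $x\in\mathbf R^m$ and rational in $\delta$. El Ghaoui, Oustry, and Lebret [6] treat this problem in two steps. They write $\mathbf F$ in linear-fractional form, and then use the scalings of [7] to replace the semi-infinite constraint by one linear matrix inequality (LMI). The resulting SDP gives an upper bound on the value of (1).

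A rational function has many LFRs. The last question raised in [6, section 6] is whether the bound depends on the one chosen. Appendix B of that paper treats invariance under a class of rescalings.

Later work on conservatism has taken two main directions. One estimates the loss for a given model, as in the matrix cube theorem [3]. The other replaces the test by a convergent hierarchy, based on lifting [5], subdivision [14], or sums of squares [15]. For the usual sum-of-squares hierarchy on a box, accuracy $\epsilon$ can require a degree that is a positive power of $1/\epsilon$ [1]; see [17, 18] for recent work on such degree bounds.

Here we keep the test of [6] and vary only the representation. We prove that, for fixed $k$, any point with feasibility margin $\epsilon$ is certified by an LFR whose order is polynomial in $\log(1/\epsilon)$, the matrix size, and the degree. For a fixed problem, order proportional to $\log(1/\epsilon)$ suffices, and in general it is necessary. Convergence alone could be deduced from [15] and Lemma 3.1 below. The exponential rate requires artificial feedback loops, even when the data are polynomial.

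The construction appends to the model an LFR of the zero function. This helps because the scalings also guard against noncommuting perturbations, on which such an LFR need not vanish. That interpretation of scalings comes from robust control [12, 2]. We also use the Positivstellensatz [16, 11] and Newman's rational approximation of the square root [13]. The degree bound of [11] is a tower of exponentials, so it cannot give polynomial dependence on the matrix size. For that purpose we cut the box into polynomially many curved cells, adapting ideas from [8, 4].

Section 2 defines the problem, and section 3 describes how the test depends on the LFR. Section 4 contains the main theorem. Section 5 gives examples and lower bounds. The cell decomposition is constructed in Appendix A.

## 2. Problem definition.

**2.1. Robust feasibility.** We assume that

$$\mathbf F(x,\delta)=N(x,\delta)/q(\delta),$$

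where $N$ is a symmetric $n\times n$ matrix, affine in $x$. Both $N$ and the scalar $q$ are polynomials of degree at most $d$ in $\delta$, with $d\ge1$, and $q>0$ on $\mathcal U$.

A point $x$ is *strictly feasible* if $\mathbf F(x,\delta)\succ0$ on $\mathcal U$. It has *margin* $\epsilon\in(0,1/2]$ if

$$\epsilon I\preceq N(x,\delta)\preceq\epsilon^{-1}I,\qquad \epsilon\le q(\delta)\le\epsilon^{-1}\qquad(\delta\in\mathcal U).$$

Every strictly feasible point has some margin.

**2.2. Representations and the scaling test.** An *LFR* of $\mathbf F$ is an identity of rational functions

$$\mathbf F(x,\delta)=F(x)+L\Delta(I-D\Delta)^{-1}R(x)+\big(L\Delta(I-D\Delta)^{-1}R(x)\big)^T, \tag{2}$$

where $F$ and $R$ are affine, $L$ and $D$ are constant, and $\Delta=\mathbf{diag}(\delta_1I_{r_1},\dots,\delta_kI_{r_k})$. Its *order* is $r=r_1+\dots+r_k$.

The LFR *certifies* $x$ if there are matrices $S\succ0$ and $G=-G^T$, block diagonal with blocks of sizes $r_i$, such that

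$$\begin{bmatrix}F(x)-LSL^T&R(x)^T-LSD^T+LG\\ R(x)-DSL^T-GL^T&S-DSD^T+DG-GD^T\end{bmatrix}\succ0. \tag{3}$$

This is the condition of [6, Theorem 3.2] for the present structure. The quadratic form of the matrix in (3) is

$$Q(z,w)=z^TF(x)z+2w^TR(x)z+w^TSw-v^TSv+2v^TGw,\qquad v=L^Tz+D^Tw. \tag{4}$$

The certified points form a convex set, and minimizing $c^Tx$ over this set is an SDP. We denote by $\mathrm{val}$ the value of (1). We denote by $\mathrm{val}_r$ the infimum of $c^Tx$ over all points certified by some LFR of order at most $r$.

## 3. Dependence on the representation.

**3.1. Matrix perturbations.** A *matrix perturbation* is a tuple $X=(X_1,\dots,X_k)$ of real symmetric matrices of a common, arbitrary size $p$, with $\|X_i\|\le1$. We evaluate the right-hand side of (2) at $X$ by substituting $\Delta(X)=\mathbf{diag}(I_{r_i}\otimes X_i)$ and tensoring all other matrices with $I_p$. The result, written $\widetilde{\mathbf F}(x,X)$, depends on the LFR. We call the LFR *regular* if $I-D\Delta(X)$ is invertible for every matrix perturbation.

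The following is a finite-dimensional form of a known principle [12, 2].

LEMMA 3.1. *An LFR certifies $x$ if and only if it is regular and $\widetilde{\mathbf F}(x,X)\succ0$ for every matrix perturbation $X$.*

*Proof.* Suppose that (3) holds, and tensor it with $I_p$. If $w=\Delta(X)v$, then $w^TSw\le v^TSv$. Also $v^TGw=0$, because each $G_i\otimes X_i$ is skew-symmetric. Hence $z^TF(x)z+2w^TR(x)z>0$ for all such $(z,w)\ne0$. Taking $z=0$ shows that $I-\Delta(X)D^T$ is invertible. Solving for $w$ in terms of $z$ then gives $\widetilde{\mathbf F}(x,X)\succ0$.

Suppose now that (3) is infeasible. Let $Q_\alpha$ be the matrix in (3) with $F(x)$ and $R(x)$ multiplied by a scalar $\alpha$. The linear space of matrices $\mathbf{diag}(\alpha,S,Q_\alpha)$ contains no positive definite element, so it is orthogonal to a nonzero positive semidefinite matrix. The last diagonal block $Z$ of that matrix is nonzero, since otherwise the other diagonal blocks would vanish too.

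Write $Z=\begin{bmatrix}z\\w\end{bmatrix}\begin{bmatrix}z\\w\end{bmatrix}^T$, where $z,w$ have $p$ columns. Put $v=L^Tz+D^Tw$, and split the rows of $v,w$ into blocks of sizes $r_i$. Orthogonality gives

$$\mathbf{Tr}\big(z^TF(x)z+2w^TR(x)z\big)\le0,\qquad w_iw_i^T\preceq v_iv_i^T,\qquad w_iv_i^T=v_iw_i^T.$$

Thus $v_i^T\xi\mapsto w_i^T\xi$ is a well-defined symmetric contraction from a subspace of $\mathbf R^p$ into $\mathbf R^p$. By Krein's theorem [10], such a map extends to a symmetric contraction $X_i$ of $\mathbf R^p$. Regarding $z,v,w$ as vectors in the tensor product, we have $w=\Delta(X)v$. If $z=0$, then $w\ne0$ and the LFR is not regular. If $z\neq0$ and the LFR is regular, the trace inequality says that $\widetilde{\mathbf F}(x,X)$ is not positive definite. ∎

**3.2. Failure of invariance.** By Lemma 3.1, two regular LFRs with the same values at matrix perturbations certify the same points. For $k=1$, the spectral theorem shows that every regular LFR certifies exactly the strictly feasible points. This fails for two parameters.

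PROPOSITION 3.1. *Two LFRs of minimal order of the same function can give different bounds.*

*Proof.* Minimize $x$ subject to $x+\delta_1^2\delta_2^2\ge0$ on $\mathcal U$. The value is $0$. An LFR of order $r$ is a quotient of polynomials of degree at most $r$, so $r\ge4$.

Taking $D$ to be a nilpotent shift, we can multiply the four factors in any order. Two such LFRs of order four evaluate to

$$xI+X_1X_2^2X_1\qquad\text{and}\qquad xI+\tfrac12(X_1X_2X_1X_2+X_2X_1X_2X_1).$$

The first certifies exactly the points $x>0$. The second is at least $(x-1)I$, with equality for two anticommuting reflections. It therefore certifies exactly the points $x>1$. ∎

## 4. Nearly lossless representations.

**4.1. Main result.** The next theorem shows that the choice of representation is the only obstacle to certifying a strictly feasible point.

THEOREM 4.1. *Let $x^1,\dots,x^J$ be strictly feasible. There is a number $b$ with the following properties.*

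1. *The function $\mathbf F$ has a regular LFR of order at most $b$.*
2. *Every regular LFR of $\mathbf F$, of order $r_0$, can be enlarged by appending an LFR of the zero function that does not involve $x$. The enlarged LFR has order at most $(4J+1)r_0+Jb$. It certifies $x^1,\dots,x^J$ and every point certified before.*

*The number $b$ can be bounded in either of two ways.*

(a) *If the points have margin $\epsilon$, then $b\le(2+nd+\log(1/\epsilon))^{c_k}$, where $c_k$ depends only on $k$.*

(b) *If $q>0$ and all $N(x^j,\cdot)\succ0$ on $(1+\gamma)\mathcal U$, with $0<\gamma\le1$, then $b\le C(n,d,k)\log(2/\gamma)$.*

Neither bound involves the number $m$ of decision variables. Bound (b) is also independent of the coefficients of the problem.

COROLLARY 4.1. *Suppose that (1) has a strictly feasible point and an optimal point. Then there is a constant $C$, depending on the problem, such that*

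$$0\le\mathrm{val}_r-\mathrm{val}\le Ce^{-r/C}\qquad\text{for all }r\ge C.$$

*Proof.* Let $x^0$ be strictly feasible and $x^*$ optimal. For $0<\lambda\le1$, put $x_\lambda=(1-\lambda)x^*+\lambda x^0$. There is $\sigma>0$ with $N(x_\lambda,\cdot)\succeq\lambda\sigma I$ on $\mathcal U$. These matrices are Lipschitz in $\delta$ on $2\mathcal U$, uniformly in $\lambda$. So (b) applies with $\gamma$ a fixed multiple of $\lambda$, and $x_\lambda$ is certified at order $6b$. Its objective exceeds $\mathrm{val}$ by $\lambda c^T(x^0-x^*)$. The lower bound follows from Lemma 3.1 with $p=1$. ∎

The rest of this section proves Theorem 4.1.

**4.2. Realizations.** A *realization* is an expression

$$M(X)=M_0+C\Delta(X)(I-A\Delta(X))^{-1}B$$

in which the inverse exists for every matrix perturbation. It realizes the function $M(\delta)$, $\delta\in\mathcal U$. We call it *nonnegative* (resp., *positive*) if $M(X)\succeq0$ (resp., $M(X)\succ0$) for every $X$.

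The usual interconnection formulas [19] do not use commutativity. Sums, products, and block matrices of realizations are realizations, because the new matrix $A$ is block triangular. Their orders add. Transposition preserves the order.

If $M(X)$ is invertible for every $X$, its inverse is a realization of the same order. Indeed, $A$ is replaced by $A^\times=A-BM_0^{-1}C$, and

$$\det(I-A^\times\Delta(X))=\det(I-A\Delta(X))\,\det\big(M_0^{-1}M(X)\big)\ne0.$$

In particular, a scalar polynomial of degree at most $H\geq 2$ has a realization of order $H^{O(1)}$. A quotient of polynomials of degree at most $H$ in a single variable $\delta_i$, whose denominator has no zero in $[-1,1]$, has a realization of order at most $2H$ by Horner's rule. Its value at $X$ is the function applied to $X_i$.

**4.3. Certificates of positivity.** For polynomials $h_1,\dots,h_l$, the *preordering* $T(h_1,\dots,h_l)$ consists of sums of terms $g^2\prod_{i\in I}h_i$, with $g$ a polynomial and $I\subseteq\{1,\dots,l\}$. It is closed under sums and products. A *certificate* for $f$ is an identity

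$$sf=1+t,\qquad s,t\in T(h_1,\dots,h_l). \tag{5}$$

Its degree is the largest degree of a term of $t$, or of $f$ times a term of $s$.

THEOREM 4.2. *Let $f$ be a polynomial of degree at most $e$ that is positive on $\mathcal U$, with ratio $\kappa$. Then $f$ has a certificate in $T(1\pm\delta_1,\dots,1\pm\delta_k)$ whose degree is bounded by*

(a) $(2+e+\log\kappa)^{O(1)}$, *or by*

(b) *a function of $e$ and $k$ alone.*

Part (b) is [11, Theorem 1.4.2], applied to the inconsistent system $-f\ge0$, $1\pm\delta_i\ge0$. Part (a) is proved in Appendix A.

**4.4. Positive realizations.** A certificate contains products of the constraints, and a product of positive definite matrices need not have a positive semidefinite symmetric part. The next lemma overcomes this at logarithmic cost. Let $a=1+\gamma$, where $0<\gamma\le1$.

LEMMA 4.1. *The product of any subset of the $2k$ polynomials $a\pm\delta_i$ has a nonnegative realization of order $O(\log(2/\gamma))$.*

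*Proof.* Let $h$ be one of these polynomials, and put $z=\sqrt h$. On $\mathcal U$ we have $z\in[\sqrt\gamma,2]$. Following Newman [13], define

$$\pi(z)=\prod_{l=0}^{l_0}(2^{1-l}+z)^{\nu},$$

where $l_0$ is the least integer with $2^{1-l_0}\le\sqrt\gamma$, and $\nu$ is a positive integer. Every quotient $|2^{1-l}-z|/(2^{1-l}+z)$ is at most $1$, and one of them is at most $1/3$. Hence $\theta=\pi(-z)/\pi(z)$ satisfies $|\theta|\le3^{-\nu}$.

The numerator and denominator of

$$\varphi=\frac{z(\pi(z)-\pi(-z))}{\pi(z)+\pi(-z)}$$

are even in $z$. They are therefore polynomials in $h$, of degree $O(\nu\log(2/\gamma))$, and both are positive on $\mathcal U$. We have

$$h=\varphi^2(1+u),\qquad u=\Big(\frac{1+\theta}{1-\theta}\Big)^2-1.$$

Choose $\nu$, depending only on $k$, so that $|u|\le1/(4k)$.

For the factors $h_j$ of the given product, form the realizations $Z=\prod_j\varphi_j$ and $V=\prod_j(1+u_j)$, in any order. At every matrix perturbation,

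$$\|V(X)-I\|\le\Big(1+\frac1{4k}\Big)^{2k}-1<1.$$

Thus $\frac12Z^T(V+V^T)Z$ is nonnegative, and it realizes $\prod_jh_j$. ∎

LEMMA 4.2. *Let $\sigma>0$. If $f-\sigma$ has a certificate of degree at most $H\ge2$ in $T(a\pm\delta_1,\dots,a\pm\delta_k)$, then $f$ and $1/f$ have positive realizations of order $H^{O(1)}\log(2/\gamma)$.*

*Proof.* By factoring Gram matrices, an element of this preordering whose terms have degree at most $2H$ can be rewritten with $H^{O(1)}$ such terms. Realize a term $g^2\prod h_j$ as $g(X)^TP(X)g(X)$, where $P$ comes from Lemma 4.1 and $g(X)$ is a polynomial realization. This gives a nonnegative realization of the element, of the required order.

Let $s(f-\sigma)=1+t$. Then

$$f=\sigma+Y\cdot s(1+t)\cdot Y,\qquad Y=(1+t)^{-1}(f-\sigma).$$

Both $t$ and $s(1+t)$ have nonnegative realizations. In particular, $I+t(X)$ is always invertible, so $Y$ has a realization. Using its transpose for the left factor $Y$, we obtain a realization of $f$ that is at least $\sigma I$. Its inverse is a positive realization of $1/f$. ∎

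LEMMA 4.3. *Let $f$ have degree at most $e$. Then $1/f$ has a positive realization of order*

(a) $(2+e+\log\kappa)^{O(1)}$, *if $f$ is positive with ratio $\kappa$ on $\mathcal U$;*

(b) $C(e,k)\log(2/\gamma)$, *if $f$ is positive on $(1+\gamma)\mathcal U$.*

*Proof.* For (b), choose $\sigma>0$ below the minimum of $f$ on the larger box. Apply Theorem 4.2(b) to $f-\sigma$ on that box, and then Lemma 4.2.

For (a), normalize $\max_{\mathcal U}f=1$. Expansion in Chebyshev polynomials bounds the gradient of $f$ on $2\mathcal U$ by $2^{O(e+1)}$. Hence there is $\gamma$ with $\log(2/\gamma)=O(1+e+\log\kappa)$ such that $1/(2\kappa)\le f\le2$ on $(1+\gamma)\mathcal U$. Take $\sigma=1/(4\kappa)$, and apply Theorem 4.2(a) and Lemma 4.2 in the same way. ∎

**4.5. Proof of Theorem 4.1.** We treat the two cases together. Call an order *admissible* if it satisfies a bound of the form (a) or (b), according to the case.

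*Step 1: a regular LFR.* Write $N(x,\delta)=V(\delta)K(x)$. Here $V$ is the block row of the matrices $\delta^\alpha I_n$, $|\alpha|\le d$, and $K(x)$ stacks the coefficients. By Lemma 4.3, $W=V/(2q)$ has a realization of admissible order. The identity $\mathbf F=WK(x)+(WK(x))^T$ is then a regular LFR.

*Step 2: a positive realization at each point.* Choose $\sigma>0$ such that all the matrices $N(x^j,\delta)-\sigma q(\delta)I$ are positive definite on the relevant box. In case (a), take $\sigma=\epsilon^2/2$. Their eigenvalues then lie in $[\epsilon/2,1/\epsilon]$.

Fix $j$. Let $p_0=1,p_1,\dots,p_n$ be the leading principal minors of the $j$th matrix. Gaussian elimination gives

$$\mathbf F(x^j,\delta)=\sigma I+\sum_{l=1}^n\xi_l(\delta)\,\frac1{q(\delta)p_{l-1}(\delta)p_l(\delta)}\,\xi_l(\delta)^T, \tag{6}$$

where the entries of $\xi_l$ are $l\times l$ minors or zero.

Each denominator has degree at most $2nd$ and is positive on the relevant box. In case (a), the logarithm of its ratio is $O(n\log(1/\epsilon))$. Applying Lemma 4.3 to these denominators turns (6) into a realization $M_j$ of admissible order, with

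$$M_j(X)\succeq\sigma I\quad\text{for every }X.$$

*Step 3: a representation of zero.* Let $\widetilde{\mathbf F}$ come from any regular LFR of order $r_0$, and put

$$E_j(X)=M_j(X)-\widetilde{\mathbf F}(x^j,X).$$

This realization is symmetric and vanishes at every scalar $\delta\in\mathcal U$. Its order is that of $M_j$ plus $2r_0$.

The realization $\frac1{2\sigma}\sum_jE_j^2$ has zero constant term. Append it to $(L,D,R(x))$ by a direct sum. We obtain a regular LFR of the same function $\mathbf F$, with the stated order, whose value at a matrix perturbation is

$$\widetilde{\mathbf F}(x,X)+\sigma^{-1}\sum_{j=1}^JE_j(X)^2.$$

The added term is positive semidefinite, so by Lemma 3.1 no certified point is lost. At $x=x^j$, the value is at least

$$\sigma I-E_j(X)+\sigma^{-1}E_j(X)^2\succeq\tfrac34\sigma I.$$

By Lemma 3.1 again, $x^j$ is certified. ∎

## 5. Examples.

**5.1. The exponential rate is optimal.** Consider the problem

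$$\text{minimize }x\quad\text{subject to}\quad x+(1-\delta_1^2)(1-\delta_2^2)\ge0\ \text{ on }[-1,1]^2, \tag{7}$$

whose value is $0$. The functional in the next proof is a quantitative version of a semiordering; compare [9].

THEOREM 5.1. *If an LFR of order $r$ certifies $x$ in (7), then $x>2^{-32r-33}$.*

*Proof.* Certification implies $x>0$. In (4), substitute the polynomials

$$z=\det(I-\Delta D^T),\qquad w=\mathrm{adj}(I-\Delta D^T)\Delta L^T.$$

They have degree at most $r$ and satisfy $w=\Delta v$. Since $Q$ and $S$ are positive definite,

$$z^2\,\mathbf F(x,\delta)=s_0+\sum_i(1-\delta_i^2)s_i, \tag{8}$$

where each $s_i$ is a sum of squares of polynomials of degree at most $r$. By regularity, $z$ has no zero in $\mathcal U$.

Put $\xi_i=1-\delta_i$ and $\eta=16^{-4r-4}$. Define a linear functional on polynomials by

$$\ell(\xi^\alpha)=(-1)^{\alpha_1\alpha_2}\,16^{\alpha_1^2+\alpha_2^2}\,\eta^{\alpha_1+\alpha_2}.$$

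For $g=\sum g_\alpha\xi^\alpha$ of degree at most $r$ and $\omega\in\{0,1,2\}^2$, let $A_\omega=\sum_\alpha g_\alpha^2|\ell(\xi^{2\alpha+\omega})|$. We have

$$|\ell(\xi^{\alpha+\beta+\omega})|=16^{-\|\alpha-\beta\|_2^2}\,|\ell(\xi^{2\alpha+\omega})\,\ell(\xi^{2\beta+\omega})|^{1/2}.$$

Since $\sum_{0\ne\zeta\in\mathbf Z^2}16^{-\|\zeta\|_2^2}<1/2$, diagonal dominance gives

$$\tfrac12A_\omega\le(-1)^{\omega_1\omega_2}\ell(\xi^\omega g^2)\le\tfrac32A_\omega. \tag{9}$$

Moreover, if $\omega'\in\{0,1,2\}^2$ is obtained by increasing one coordinate of $\omega$ by one, then

$$\eta A_\omega\le A_{\omega'}\le A_\omega/16. \tag{10}$$

As $1-\delta_i^2=2\xi_i-\xi_i^2$, inequalities (9) and (10) show that $\ell$ is nonnegative on the right-hand side of (8). For $g=z$, they also give

$$\ell\big(z^2(2\xi_1-\xi_1^2)(2\xi_2-\xi_2^2)\big)\le-2A_{(1,1)}+\tfrac32A_{(2,2)}\le-\eta^2A_{(0,0)}.$$

Hence $0\le(\frac32x-\eta^2)A_{(0,0)}$. Since $A_{(0,0)}>0$, we obtain $x\ge\frac23\eta^2>2^{-32r-33}$. ∎

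In particular, no finite LFR gives the exact value of (7). A point $x\in(0,1]$ is strictly feasible on $(1+x/3)\mathcal U$, so the logarithm in Theorem 4.1(b) is necessary.

*Remark.* Suppose that the LFR has no feedback, in the sense that $\det(I-D\Delta)\equiv1$. Then $z=1$ in (8). Baldi and Slot [1] prove that such an identity for (7) requires degree $\Omega(x^{-1/8})$. Thus accuracy $\epsilon$ needs order $\Omega(\epsilon^{-1/8})$ without feedback, whereas the least order with feedback is $\Theta(\log(1/\epsilon))$.

**5.2. Many parameters.** For $k\ge3$, consider the quartic

$$f_k=(1-\delta_1^2)(1-\delta_2^2)+(2\delta_3-1)^2+\sum_{i=3}^{k-1}(\delta_{i+1}-\delta_i^2)^2+\delta_k^2.$$

It has $O(k)$ terms with bounded integer coefficients, with absolute constants in both bounds. It is positive on $\mathcal U$, since the squares have no common zero.

COROLLARY 5.1. *Every LFR of $f_k$ that satisfies (3) has order at least $2^{k-7}-2$.*

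*Proof.* Identity (8) holds for this LFR. Substitute $\delta_3=1/2$ and $\delta_{i+1}=\delta_i^2$ for $i\ge3$. The polynomial $z$ remains nonzero, and the terms with $i\ge3$ can be absorbed into $s_0$. We obtain (8) for problem (7) with $x=2^{-2^{k-2}}$. The preceding proof gives $32r+33>2^{k-2}$. ∎

Thus, when $k$ varies, the necessary order is not polynomial in the length of the input.

**5.3. Polynomial interpolation.** Lemma 3.1 can also show that a given LFR needs no enlargement. In [6, section 5.7], one minimizes the worst-case Euclidean norm of the residuals $g_i(\delta_i)=P(a_i+\rho\delta_i)-b_i$ over polynomials $P$ of a given degree. It is conjectured there that the problem has no exact polynomial-time solution, by SDP or otherwise.

The LFR used there is regular, and its $i$th row involves only $\delta_i$. By Lemma 3.1 and a Schur complement, it certifies a norm bound $\lambda>0$ exactly when $\sum_ig_i(X_i)^2\prec\lambda^2I$ for all $X$. But

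$$\sum_ig_i(X_i)^2\preceq\Big(\sum_i\max_{[-1,1]}g_i^2\Big)I,$$

and equality is attained at a scalar perturbation. So the polynomial-size SDP proposed in [6] already gives the exact value.

## 6. Conclusions.

For box uncertainty, the scaling test depends on the LFR, and a suitable LFR certifies any prescribed finite set of strictly feasible points. With a fixed number of parameters, the order is polynomial in the number of points, the matrix size, the degree, and the logarithm of the inverse margin. For a fixed, strictly feasible problem with an attained optimum, the best bound converges exponentially in the order, and no faster in general.

These are existence results. The enlarged LFR depends on the points to be certified, and the constants obtained here are large. For a given polynomial and degree, finding (5) is itself an SDP. It would be useful to turn this observation into a method that alternates between updating the decision variable and updating the representation.

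## Appendix A. Proof of Theorem 4.2(a).

Normalize $\max_{\mathcal U}f=1$. The symbol $\mathrm{poly}$ denotes a quantity bounded by $(2+e+\log\kappa)^{O(1)}$, which may change between occurrences.

Markov's inequality $\|g'\|\le2(\deg g)^2\|g\|$ on $[0,1]$ and Taylor's formula give, for a real polynomial $g$ in $j$ variables,

$$|g(\tau+\zeta)-g(\tau)|\le\Big(\exp\big(2(\deg g)^2\|\zeta\|_1\big)-1\Big)\max_{[0,1]^j}|g|\qquad(\tau\in[0,1]^j,\ \zeta\in\mathbf C^j). \tag{11}$$

**A.1. Cells.** We define *decompositions* of $[-1,1]^j$ recursively, starting with a single point for $j=0$. Take a decomposition of $[-1,1]^{j-1}$. Over each of its cells, choose polynomials in $\delta_1,\dots,\delta_{j-1}$, called *walls*, that satisfy

$$-1=\theta_0<\theta_1<\dots<\theta_M=1$$

on that cell. The new cells are the closed regions between consecutive walls.

A cell is thus given by inequalities $\theta_i^-\le\delta_i\le\theta_i^+$. Its *widths* are $w_i=\theta_i^+-\theta_i^-$. The coordinates $\tau_i=(\delta_i-\theta_i^-)/w_i$ map it bijectively onto $[0,1]^j$, and the inverse map $\psi$ is polynomial. A decomposition is *moderate* if the number of cells and the degrees of the walls are $\mathrm{poly}$. Then $\deg\psi$ is also $\mathrm{poly}$.

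To *refine* a decomposition, we cut the range of each $\tau_i$ into $\mathrm{poly}$ equal parts. This preserves moderateness and does not increase degrees in $\tau$. By (11), a positive polynomial of degree $\mathrm{poly}$ and bounded ratio on a cell has ratio at most $1+1/\mathrm{poly}$ on its subcells, for any prescribed $\mathrm{poly}$, if the refinement is fine enough.

LEMMA A.1. *There is a moderate decomposition of $\mathcal U$ on each cell of which $f$ and all the widths have ratio at most $2$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $\delta=(y,t)$, with $t$ the last coordinate.

*Step 1: avoiding multiple roots.* Let $\nu$ be the even integer with $e<\nu\le e+2$. For $s\in\{1/\nu,2/\nu,\dots,1\}$, put

$$P_s(y,t)=2\kappa f(y,t)+t^\nu+s.$$

This polynomial is monic in $t$, and $2\le2\kappa f\le P_s\le4\kappa f$ on $\mathcal U$. Its coefficients in $t$ are at most $\exp(\mathrm{poly})$ in modulus for $y\in[-1,1]^{k-1}$. Define

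$$\Gamma_s(y)=\mathrm{disc}_t(P_s)\,P_s(y,1)\,P_s(y,-1).$$

The discriminant has modulus $\nu^\nu\prod_{i=1}^{\nu-1}|s+v_i|$, where the $v_i$ are the complex critical values of $t\mapsto2\kappa f(y,t)+t^\nu$. For each $y$, one of the $\nu$ choices of $s$ makes all these factors at least $1/(2\nu)$. For that choice, $|\Gamma_s(y)|\ge2^{-\nu}$.

Hence $\sum_s\Gamma_s^2$ is positive on $[-1,1]^{k-1}$, with degree $\mathrm{poly}$ and ratio at most $\exp(\mathrm{poly})$. Apply the induction hypothesis to it.

*Step 2: controlling the roots.* Fix a cell of this base decomposition and a point $\tau^0$ of its coordinate cube. Choose $s$ to maximize $|\Gamma_s(\psi(\tau^0))|$. Then $|\Gamma_s|\le\sqrt{2\nu}\,|\Gamma_s(\psi(\tau^0))|$ throughout the cell.

By (11), there is a complex polydisc $U$ centered at $\tau^0$, of uniform radius $1/\mathrm{poly}$, on which $|\Gamma_s\circ\psi|\ge2^{-\nu-1}$ and the coefficients of $P_s(\psi(\tau),\cdot)$ are at most $\exp(\mathrm{poly})$. The roots $\lambda_1(\tau),\dots,\lambda_\nu(\tau)$ are therefore holomorphic on $U$ and bounded by $\exp(\mathrm{poly})$.

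Let $\Lambda$ consist of these functions and the constants $\pm1$. Every difference of distinct elements of $\Lambda$, except that of the two constants, occurs in the factorization of $\Gamma_s$. So all differences have modulus between $\exp(-\mathrm{poly})$ and $\exp(\mathrm{poly})$ on $U$. Their holomorphic logarithms have real parts bounded by $\mathrm{poly}$, and hence gradients bounded by $\mathrm{poly}$ on the polydisc of half the radius.

Write $\mu^0=\mu(\tau^0)$ and $\iota=1/(1000\nu)$. On a concentric polydisc $U'$ of radius $1/\mathrm{poly}$, at most half that of $U$, we obtain

$$\big|(\mu(\tau)-\mu^0)-(\lambda(\tau)-\lambda^0)\big|\le\iota|\mu^0-\lambda^0|\qquad(\mu,\lambda\in\Lambda). \tag{12}$$

Refine the base decomposition so that each subcell lies in the polydisc $U'$ associated with its center $\tau^0$. We now work over one subcell, keeping the coordinates $\tau$ of its parent.

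*Step 3: choosing the walls.* For $t\in[-1,1]$, let $\phi(t)=\min(1,\min_i|t-\lambda_i^0|)$. The bound $P_s\ge2$ and the upper bound on the roots give $\phi\ge\exp(-\mathrm{poly})$. It follows that

$$2\le\mathcal L:=\int_{-1}^1\frac{dt}{\phi(t)}\le2+\sum_i\int_{-1}^1\frac{dt}{|t-\lambda_i^0|}\le\mathrm{poly}.$$

Divide $[-1,1]$ into $M=\lceil10\nu\mathcal L\rceil$ intervals of equal measure for $dt/\phi$. Call the endpoints $t_l$ and the lengths $h_l=t_{l+1}-t_l$. Since $\phi$ is $1$-Lipschitz,

$$\frac{\phi(t_l)}{30\nu}\le h_l\le\frac{\phi(t_l)}{8\nu}.$$

Choose $\mu_l\in\Lambda$ with $\mu_l^0$ nearest to $t_l$, so that $|\mu_l^0-t_l|\le\phi(t_l)$. For real $\tau$, set

$$\vartheta_l(\tau)=t_l+\mathrm{Re}\,(\mu_l(\tau)-\mu_l^0).$$

Then $\vartheta_0=-1$ and $\vartheta_M=1$. We have $|\mu_{l+1}^0-\mu_l^0|\le3\phi(t_l)\le90\nu h_l$, so (12) gives

$$|\vartheta_{l+1}-\vartheta_l-h_l|\le0.09\,h_l. \tag{13}$$

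For real $\tau$, the family $\Lambda$ is closed under conjugation. Apply (12) to $\mu_l$ and to its conjugate, and average. For every root $\lambda$, this gives

$$\big|(\vartheta_l(\tau)-\lambda(\tau))-(t_l-\lambda^0)\big|\le2\iota|t_l-\lambda^0|. \tag{14}$$

We next replace each $\vartheta_l$ by a polynomial $\theta_l(y)$ of degree $\mathrm{poly}$, with error at most $\min_jh_j/100$ on the subcell. This tolerance is at least $\exp(-\mathrm{poly})$. First truncate the Taylor series of $\mu_l$, which converges geometrically on $U'$. The truncation has degree $\mathrm{poly}$ and Lipschitz constant at most $\exp(\mathrm{poly})$ near the coordinate cube. Then replace each $\tau_i$ by

$$\frac{y_i-\theta_i^-}{\bar w_i}\sum_{j<K}\Big(1-\frac{w_i}{\bar w_i}\Big)^j,$$

where $\bar w_i$ is the maximum of $w_i$ on the parent cell. Since $w_i$ has ratio at most $2$, the error in $\tau_i$ is at most $2^{-K}$, and $K=\mathrm{poly}$ suffices. The two constant walls are left unchanged.

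*Step 4: the ratios.* By (13), the new widths lie in $[0.89h_l,1.11h_l]$. So the $\theta_l$ are walls, and the widths have ratio at most $2$. If $t$ lies between $\theta_l$ and $\theta_{l+1}$, then (14) gives, for every root $\lambda$,

$$\big|(t-\lambda(\tau))-(t_l-\lambda^0)\big|\le1.2h_l+2\iota|t_l-\lambda^0|\le\frac{|t_l-\lambda^0|}{4\nu}.$$

Thus $P_s=\prod_i|t-\lambda_i|$ has ratio at most $\big(\frac{4\nu+1}{4\nu-1}\big)^\nu\le2$ on the new cell, and $f$ has ratio at most $4$. One more refinement completes the induction. ∎

**A.2. A certificate on each cell.** Refine the decomposition of Lemma A.1, and fix a cell. Let $g$ be $f$ or one of the widths. Expand $g\circ\psi=\sum_\alpha g_\alpha C_\alpha(\tau)$, where the $C_\alpha$ are products of Chebyshev polynomials on $[0,1]$.

There are $\mathrm{poly}$ terms. The constant coefficient is at least $\min g$, and every other coefficient has modulus at most $2^k(\max g-\min g)$. A fine enough refinement therefore ensures that

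$$g\circ\psi=\sigma+\sum_{\alpha\ne0}|g_\alpha|(1\pm C_\alpha),\qquad\sigma>0.$$

By the Markov–Lukács theorem, a univariate polynomial that is nonnegative on $[0,1]$ lies in $T(\tau,1-\tau)$, with no increase in degree. The identity

$$2(1\pm uv)=(1+u)(1\pm v)+(1-u)(1\mp v)$$

then places each $1\pm C_\alpha$ in the preordering generated by the $\tau_i$ and $1-\tau_i$, with degree $\mathrm{poly}$.

Let $T'$ be the preordering generated by the $2k$ polynomials $\delta_i-\theta_i^-$ and $\theta_i^+-\delta_i$. It contains $w_i$, $w_i^2\tau_i$, and $w_i^2(1-\tau_i)$. If $g$ involves only $\delta_1,\dots,\delta_j$, clearing denominators gives

$$(w_1\cdots w_j)^{2K}(g-\sigma)\in T', \tag{15}$$

with $K$ and all degrees $\mathrm{poly}$.

Suppose that $w_1,\dots,w_j$ have certificates $s_iw_i=1+t_i$ in $T'$ of degree $\mathrm{poly}$. Multiplying (15) by $(s_1\cdots s_j)^{2K}$ gives $(1+t)(g-\sigma)=t'$ with $t,t'\in T'$. Hence

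$$\sigma^{-1}(1+t)\,g=1+t+\sigma^{-1}t',$$

which is a certificate for $g$. The width $w_1$ is a positive constant. Applying this argument successively to $w_2,\dots,w_k$ and $f$, we obtain a certificate for $f$ in $T'$ of degree $\mathrm{poly}$.

**A.3. Combining the cells.** Say that a list of polynomials is *refuted* if $1+A=0$ for some $A$ in its preordering. By section A.2, the list consisting of $-f$ and the defining polynomials of any cell is refuted in degree $\mathrm{poly}$.

We use the standard rule for case distinctions; see [11, section 2]. Suppose that a list is refuted after adding $g$, and also after adding $-g$:

$$1+A_1+gB_1=0,\qquad1+A_2-gB_2=0,$$

with $A_i,B_i$ in the preordering of the list. Then

$$(1+A_1)(1+A_2)+g^2B_1B_2=0$$

refutes the list itself, and the degrees add.

Over a fixed base cell, apply this rule successively with $g=\delta_k-\theta_l$, for $l=M-1,\dots,1$. Each application merges two adjacent regions. At the end, the only constraints on $\delta_k$ are $1\pm\delta_k\ge0$. Repeat for $\delta_{k-1},\dots,\delta_1$.

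We obtain a refutation of $(-f,1\pm\delta_1,\dots,1\pm\delta_k)$. Its degree is at most the sum of the degrees over all cells, and is therefore $\mathrm{poly}$. Separating the terms that contain the generator $-f$ gives $1+t-sf=0$, as required. ∎
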